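\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\1{\mathbf 1}
\def\eps{\varepsilon}

\title{The Price of Non-Identifiability:\\ Sharp First-Order Asymptotics for Robust Neural Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilks' theorem says exactly how much a regular statistical model overfits. It fails for neural networks, which are non-identifiable and have unbounded weights. We prove a first-order replacement for robust classifiers trained with the $S$-divergence. For every tame architecture and realizable tame data distribution, the total training loss saved by overfitting, divided by $\log n$, converges in probability to a constant. This covers multi-layer perceptrons, convolutional networks and Transformers, with no identifiability, compactness or smoothness assumption. The proof rests on a deterministic formula for the overfit that holds for every input distribution. We evaluate the constant for large deep $\tanh$ networks with $W$ weights. In two-class problems, the fitted probabilities have squared error $(\frac12+o(1))W\log n/n$ under every density power divergence loss with parameter in $(0,1]$. Under cross-entropy, the log-likelihood ratio is $(1+o(1))W\log n$, twice the BIC penalty.
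\end{abstract}

\section{Introduction}

In a regular model with $W$ parameters, the cost of fitting noise is known exactly. The maximized log-likelihood exceeds that of the truth by about $\chi^2_W/2$, and the excess risk is of order $W/n$. Likelihood ratio tests, information criteria and the efficiency theory of robust estimators all depend on this calculation. It does not apply to neural networks. Their optimal parameters form a singular set $\Theta_0$, and their weights can diverge while the training loss keeps falling.

Majumdar, Deo, Saha and Ghosh \cite{mdsg} show that non-identifiability does not prevent consistency when the parameter space is compact. They ask for rates in terms of the sample size, the dimension and the robust loss, and for a treatment of unconstrained weights. Behind both requests lies a question that goes back to Hartigan \cite{hartigan}:
\begin{quote}
\emph{Exactly how much does a non-identifiable model overfit?}
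\end{quote}

We answer it at the scale $\log n$. Let $M_n$ be the total training loss of the optimal predictor minus the smallest total training loss in the model. We prove that
\[
M_n/\log n\longrightarrow\kappa\qquad\text{in probability}
\]
for every tame classifier, where $\kappa$ is a deterministic constant. The source of the logarithm is that spare units can build features supported on very small sets, and there are polynomially many places to put them. Several features may share weights or be nested at many scales, so a union bound does not in general give the right constant. We show that a bounded number of corrections to the union bound always does.

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item We prove that $\kappa$ exists, and locate the excess risk of every approximate minimizer on the scale $\log n/n$ (Theorem~\ref{thm:limit}). The conditions hold for the $S$-divergence and the standard architectures (Lemma~\ref{lem:check}).
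\item We give a deterministic procedure that determines the overfit to any prescribed fraction of $\log n$, in a number of rounds independent of $n$ (Algorithm~\ref{alg} and Theorem~\ref{thm:formula}). It is valid for arbitrary input distributions.
\item For deep $\tanh$ networks we obtain upper and lower bounds whose ratio tends to one as the network grows (Theorem~\ref{thm:deep}). They yield the squared error $W\log n/(2n)$ and show that BIC is inconsistent for deep networks.
\end{enumerate}

\subsection{Related Work}

When the normalized scores form a Donsker class, the likelihood ratio of a non-identifiable model has a limit distribution \cite{ls03}. The same holds for analytic models on compact parameter sets \cite{watanabe}. In these cases $\kappa=0$. Hartigan \cite{hartigan} found divergence in a normal mixture, where the order is $\log\log n$ \cite{ls04}.

The closest results for networks are those of Hagiwara et al.\ \cite{hagiwara} and Fukumizu \cite{fukumizu}. Fukumizu proves a lower bound of order $\log n$ for shallow networks with two redundant units. Upper bounds of that order follow from localized empirical process theory \cite{koltchinskii}. These bounds do not identify a constant or show that one exists. Recent work gives finite sample complexity for definable networks \cite{kratsios}, rates for unbounded minimizer sets under quadratic growth \cite{zekhnini}, and upper bounds for Bayes and Gibbs posteriors \cite{nw,wy}.

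Sharp constants are known for particular scan statistics \cite{er,adh}, and our construction for deep networks is a scan over thin curved slabs in that tradition. The general argument borrows two ideas. Different parts of a configuration freeze at different temperatures, as in generalized random energy models \cite{derrida,bk}. A family is either spread out or has a small cover, as in the theory of expectation thresholds \cite{talagrand}. The loss enters our constants through the central condition of \cite{vegmrw}.

\section{Overfitting of Neural Classifiers}

Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ with law $P$ on $\R^d\times\{1,\dots,J\}$, and let $q(x)$ be the conditional law of the label. A network outputs a probability vector $p_\theta(x)$, where $\theta\in\Theta\subset\R^W$. Given a loss $\ell$, let $p^*(x)$ minimize $p\mapsto\sum_yq_y(x)\ell(p,y)$. Define the gain and the conditional and total excess risks by
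\[
f_\theta(x,y)=\ell(p^*(x),y)-\ell(p_\theta(x),y),\qquad
k_\theta(x)=-\E[f_\theta\mid X=x],\qquad K(\theta)=Pk_\theta .
\]
Throughout, $Ph=\int h\,dP$, $S_nh=\sum_ih(X_i,Y_i)$ and $t=\log n$. Thus $M_n=\sup_\theta S_nf_\theta$. The supremum need not be attained, so we call $\hat\theta_n$ an \emph{approximate minimizer} if $S_nf_{\hat\theta_n}\ge M_n-o_P(t)$. ``With high probability'' means with probability tending to one.

A set or function is \emph{definable} if it is first-order definable from real constants, arithmetic, $\exp$, and analytic functions restricted to compact boxes. This structure is o-minimal \cite{dmm}. We use the following consequences \cite{vdd,adhms}.
\begin{itemize}[leftmargin=*,nosep]
\item A bounded definable function of one real variable has a limit at infinity.
\item A point can be chosen definably from each nonempty member of a definable family.
\item The members of a definable family of subsets of $\R$ have boundedly many components.
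\item A definable family indexed by $\R^W$ cuts out $O(N^W)$ subsets of any $N$ points. In particular, definable families of functions are VC-subgraph classes.
\end{itemize}
A random vector, or its law, is \emph{tame} if it is a definable function of a random vector with a definable Lebesgue density.

\subsection{Convergence of the Overfit}

\begin{assumption}\label{a:model}
The set $\Theta$, the map $(\theta,x)\mapsto p_\theta(x)$ and the loss are definable, and $p^*=p_{\theta_0}$ for some $\theta_0\in\Theta$.
\end{assumption}
\begin{assumption}\label{a:loss}
For some $b$, we have $|f_\theta|\le b$ and $\E[f_\theta^2\mid X=x]\le b\,k_\theta(x)$ for all $\theta$ and $x$.
\end{assumption}
\begin{assumption}\label{a:data}
The input $X$ is tame and $q$ is definable.
\end{assumption}

\begin{theorem}\label{thm:limit}
Under Assumptions~\ref{a:model}--\ref{a:data}, there is a convex function $\kappa:[-\frac14,\frac14]\to[0,\infty)$ such that, for every $s$,
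\[
\frac1{\log n}\sup_{\theta\in\Theta}\{S_nf_\theta+snK(\theta)\}\longrightarrow\kappa(s)\qquad\text{in probability}.
\]
In particular $M_n/\log n\to\kappa(0)$. Every approximate minimizer satisfies
\[
\kappa'(0-)-o_P(1)\le\frac{nK(\hat\theta_n)}{\log n}\le\kappa'(0+)+o_P(1),
\]
and $\kappa'(0-)>0$ whenever $\kappa(0)>0$.
\end{theorem}

The proof is in Section~\ref{sec:formula}. It uses two auxiliary lemmas, proved in the appendices. Write $\mathrm d(\theta,\theta')=P|f_\theta-f_{\theta'}|$.

\begin{lemma}\label{lem:net}
Let $(f_\theta)_{\theta\in\Theta}$ be any uniformly bounded definable family with $\Theta\subset\R^W$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item For each $a>0$, $\sup\{|S_n(f_\theta-f_{\theta'})|:\mathrm d(\theta,\theta')\le n^{-1-a}\}=O_P(1)$.
\item If $\eta>0$, the function $G$ is Lipschitz for $\mathrm d$, and $Pe^{\eta f_\theta}\le e^{-\eta G(\theta)}$ for all $\theta$, then
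\[
\sup_\theta\{S_nf_\theta+nG(\theta)\}\le(W/\eta+o_P(1))\,t .
\]
\item If $P$ is tame, there are a tame probability $\pi$ on $\Theta$ and a constant $D_0$ such that, for small $r$, every $\mathrm d$-ball of radius $r$ has mass at least $r^{D_0}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:int}
Let $\mu$ be tame and $h\ge0$ definable. For every $\eps>0$, the function $a\mapsto\int h(a,x)\,d\mu(x)$ is within a factor $e^{\pm\eps}$ of a definable $[0,\infty]$-valued function.
\end{lemma}

\subsection{Architecture and Loss Specifications}

\paragraph{Architectures and inputs.}
Definable maps are closed under composition. They include affine maps, convolutions, pooling, layer normalization, softmax and hard attention, ReLU, sigmoid, $\tanh$, softplus, SiLU and the $\tanh$ form of GELU. Every MLP, CNN or fixed-length Transformer built from these is therefore definable, with $\Theta=\R^W$ allowed. Tame inputs include Gaussian mixtures, uniform laws on polytopes, finitely supported laws, and their images under such networks.

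\paragraph{Loss.}
Put $A=1+\lambda(1-\beta)$ and $B=\beta-\lambda(1-\beta)$. Up to an additive constant, the $S$-divergence \cite{ghmbp} between a one-hot label and $p$ is
\begin{equation}\label{eq:sd}
\ell(p,y)=\frac1A\sum_jp_j^{1+\beta}-\frac{1+\beta}{AB}\,p_y^B .
\end{equation}
The case $\lambda=0$ is the density power divergence (DPD) \cite{bhhj}, for which $p^*=q$.

\begin{lemma}\label{lem:check}
If $0<\beta\le1$ and $0<B\le1$, the loss \eqref{eq:sd} satisfies Assumption~\ref{a:loss} for every model and every $P$.
\end{lemma}
\begin{proof}
The loss is bounded. Fix $x$ and $p=p_\theta(x)$. Let $R(p)=\sum_yq_y\ell(p,y)$, $\delta_j=p_j-p_j^*$ and $m_j=\max(p_j,p_j^*)$, omitting indices with $m_j=0$. Minimality of $p^*$ and a lower bound on second derivatives give
\[
k_\theta(x)\ge R(p)+R(p^*)-2R\big(\tfrac{p+p^*}2\big)\ge c\sum_j\big(1+(1-B)q_jm_j^{B-2}\big)\delta_j^2 .
\]
Since $|p_j^B-p_j^{*B}|\le m_j^{B-1}|\delta_j|$, we have $\E[f_\theta^2\mid X=x]\le C\sum_j(1+q_jm_j^{2B-2})\delta_j^2$. Finally, $m_j^{2B-2}=1$ if $B=1$, and $m_j^{2B-2}\le m_j^{B-2}$ if $B<1$.
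\end{proof}

\section{Computing the Overfit}\label{sec:formula}

We first replace the supremum by a soft maximum. Fix $\eta,R,D>0$. Let $\Theta_n\subset\{K\le Rt/n\}$ be a Borel set carrying a measure $\pi_n$ of total mass in $[n^{-D},n^D]$, and put
\[
Z_n=\int e^{\eta S_nf_\theta}\,d\pi_n(\theta).
\]
For bounded functions $u$ and $h$ of $(x,y)$, define
\begin{align*}
\psi(u)&=nP(e^u-1), & L(u)&=e^{S_nu-\psi(u)},\\
I(u)&=nP(ue^u-e^u+1), & \Delta_u(h)&=S_nh-nP(he^u).
\end{align*}
Here $L(u)$ is essentially the likelihood ratio for tilting the data by $e^u$, and $I(u)\ge0$ is the information cost of the tilt. From $1+x\le e^x$,
\begin{equation}\label{eq:mom}
\E L(u)\le1,\qquad \E[L(u)L(u')]\le\exp\{nP[(e^u-1)(e^{u'}-1)]\}.
\end{equation}

\paragraph{Patterns.}
Fix $\eps\le1/4$ with $1/\eps$ an integer, and a tolerance $\rho>0$. The part of $f_\theta$ that is shared with $f_{\theta'}$ lives on
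\[
A_{\theta,\theta'}=\{x:k_{\theta'}(x)\ge\eps^2k_\theta(x)\}.
\]
Viewed as conditions on $(x,q(x))$, these sets form a definable family, so they form a VC class even without Assumption~\ref{a:data}. The measure $k_\theta P$ has mass at most $Rt/n$. By the VC covering bound there is therefore an integer $m$, independent of $n$, such that each $\theta\in\Theta_n$ has companions $\theta_1,\dots,\theta_m\in\Theta_n$ with
\begin{equation}\label{eq:comp}
\min_{j\le m}nP\big(k_\theta\1_{A_{\theta,\theta'}\triangle A_{\theta,\theta_j}}\big)\le\rho t\qquad\text{for all }\theta'\in\Theta_n .
\end{equation}
Choose them measurably. The sets $A_{\theta,\theta_j}$ cut the input space into $2^m$ cells, some possibly empty.

A \emph{pattern} $\xi=(\theta,\alpha)$ assigns to each cell a value in $\{0,\eps\eta,2\eps\eta,\dots,\eta\}$. Regard $\alpha$ as a function of $x$, and set
\[
u_\xi=\alpha f_\theta,\qquad
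w(\xi)=\exp\{\eta\,nP(f_\theta e^{u_\xi})-I(u_\xi)\},\qquad
V(\xi,\xi')=\exp I(u_\xi\1_{A_{\theta,\theta'}}).
\]
Let $\nu$ be the measure on patterns with density $w$ with respect to $\pi_n$ times counting measure in $\alpha$. The weight $w$ is the first-moment prediction for the contribution of a pattern to $Z_n$. It is too large when a costly part of the pattern is shared with too many other patterns. Algorithm~\ref{alg} removes those.

\begin{algorithm}[t]
\caption{Pruning the First Moment}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The measure $\nu$, the kernel $V$, and a number of rounds $T$
\STATE Let $E_0$ be the set of all patterns
\FOR{$j=0,\dots,T-1$}
\STATE Put $H_j(\xi)=\nu(E_j)^{-1}\int_{E_j}V(\xi,\xi')\,d\nu(\xi')$
\STATE Choose $E_{j+1}$ with $E_j\cap\{H_j\le n^{2\eps}\}\subset E_{j+1}\subset E_j\cap\{H_j\le n^{3\eps}\}$
\ENDFOR
\RETURN $\Gamma_n=\log\nu(E_T)$
\end{algorithmic}
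\end{algorithm}

\begin{theorem}\label{thm:formula}
Under Assumptions~\ref{a:model} and~\ref{a:loss}, there is a constant $C$ with the following property. For every $\eps$ as above, every sufficiently small $\rho$, and every fixed $T\ge C/\eps$, any deterministic run of Algorithm~\ref{alg} satisfies
\[
|\log Z_n-\Gamma_n|\le C\sqrt\eps\,\log n\qquad\text{with high probability}.
\]
\end{theorem}

\begin{proof}
Constants $C$ do not depend on $\eps$, $\rho$ or $n$. The symbols $O$ and $o$ may depend on $\eps$ and $\rho$, and are uniform over parameters and patterns.

For functions $\alpha,\alpha'$ of $x$ bounded by $\eta$, Assumption~\ref{a:loss} gives
\begin{equation}\label{eq:basic}
|\E[\alpha'f_\theta e^{\alpha f_\theta}\mid X]|+|\E[e^{\alpha f_\theta}-1\mid X]|+\E[f_\theta^2\mid X]\le Ck_\theta(X).
\end{equation}
Hence $|\psi(u_\xi)|$, $I(u_\xi)$ and $|\log w(\xi)|$ are at most $Ct$. Patterns with $\alpha=0$ have $V=1$ and are never removed. For large $n$ it follows that
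\begin{equation}\label{eq:mass}
n^{-C}\le\nu(E_j)\le n^C\qquad(0\le j\le T).
\end{equation}
For $u=u_\xi$ and any set $A$ of inputs, the definitions give
\begin{equation}\label{eq:ident}
e^{\eta S_nf_\theta}=w(\xi)L(u)e^{\Delta_u(\eta f_\theta-u)},\qquad
\log L(u\1_A)=I(u\1_A)+\Delta_u(u\1_A).
\end{equation}

Every function class below lies in a definable family of functions of $(x,q(x),y)$ that does not depend on $n$. For such a uniformly bounded class $\mathcal H$ with envelope $F$, write $\|\mathcal H\|=\sup_{h\in\mathcal H}|(S_n-nP)h|$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,nosep]
\item The $L^2$ covering number at radius $r\|F\|_2$ is bounded in terms of $r$ and the VC dimension, and $\E\|\mathcal H\|=O(\sqrt{nPF^2})$. Both bounds are uniform in the probability measure \cite[Theorems 2.6.7, 2.14.1]{vw}.
\item $\log\E e^{s\|\mathcal H\|}\le C_s(\E\|\mathcal H\|+\sup_hnPh^2)$, where $C_s$ depends only on $s>0$ and the uniform bound \cite[Theorem 12.5]{blm}.
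\item If $\sup_hnPh^2=O(t)$, then $\E\|\mathcal H\|=O(t)$ \cite[Proposition 2.1]{gg}.
\end{enumerate}
Call $\xi$ \emph{realized} if $\Delta_{u_\xi}(u_\xi\1_{A_{\theta,\theta'}})\ge-\eps t$ for all $\theta'\in\Theta_n$.

\medskip\noindent\emph{Step 1: realized patterns account for $Z_n$.}
Given $\theta$ and the data, let $\alpha$ take on each cell $U$ the largest grid value with
\[
S_n(f_\theta\1_U)\ge nP(f_\theta\1_Ue^{\alpha f_\theta}),
\]
or the value $0$ if there is none. Let $\xi$ be the resulting pattern and $u=u_\xi$. Then $\Delta_u(u\1_U)\ge0$ for every cell. The right side above increases with $\alpha$, with derivative at most $CnP(k_\theta\1_U)$. On a cell where $\alpha<\eta$, the inequality fails at $\alpha+\eps\eta$. Summing over cells gives $\Delta_u(\eta f_\theta-u)\le C\eps t$, so by \eqref{eq:ident},
\begin{equation}\label{eq:dom}
e^{\eta S_nf_\theta}\le n^{C\eps}w(\xi)L(u_\xi).
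\end{equation}

Let $\mathcal H_\theta$ consist of the functions $h=u(\1_{A_{\theta,\theta'}}-\1_{A_{\theta,\theta_j}})$, where $u$ comes from any pattern over $\theta$ and $j$ attains the minimum in \eqref{eq:comp}. This class has envelope $\eta|f_\theta|$, and $nPh^2+nP|h(e^u-1)|\le C\rho t$. Each $A_{\theta,\theta_j}$ is a union of cells. So for small $\rho$ the pattern just chosen is realized, unless $\|\mathcal H_\theta\|>\eps t/2$. In that case call $\theta$ bad. By (F1) and (F2),
\[
\Pr(\theta\text{ is bad})\le\exp\{-s\eps t/2+C_s(C\rho t+O(\sqrt t))\}.
\]
Taking $s$ large and then $\rho$ small makes this less than any prescribed power of $1/n$. We also have $\E e^{2\eta S_nf_\theta}\le n^C$. By Cauchy--Schwarz and \eqref{eq:mass}, the expected contribution of bad parameters to $Z_n$ is then $o(\nu(E_T))$.

\medskip\noindent\emph{Step 2: realized patterns are never removed.}
For fixed $\theta'$, let $\mathcal U$ be the class of all functions $u_\xi\1_{A_{\theta,\theta'}}$, and put $L^*(\theta')=\sup_{u\in\mathcal U}L(u)$. The key point is that, although $\theta$ ranges over all of $\Theta_n$, this class has the small envelope
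\[
F(x,y)=\eta\min\Big\{b,\ \eps^{-1}\sqrt{b\,k_{\theta'}(x)/q_y(x)}\Big\},\qquad nPF^2=O(t).
\]
(Put $F=\eta b$ where $q_y(x)=0$.) By (F1), for each $r>0$ it is covered by a number of balls $\{u:nP(u-u_0)^2\le rt\}$, with $u_0\in\mathcal U$, that does not depend on $n$. Let $\mathcal H$ be the class of differences $u-u_0$ in one ball. Convexity of $\psi$ and Cauchy--Schwarz give
\[
\log L(u)-\log L(u_0)\le\|\mathcal H\|+nP[(u-u_0)(1-e^{u_0})]\le\|\mathcal H\|+C\sqrt r\,t .
\]
For $0<a\le1$ we have $\log\E L(u_0)^{1+a}\le\psi((1+a)u_0)-(1+a)\psi(u_0)\le Cat$. H\"older's inequality, (F1) and (F2) therefore give
\[
\log\E\big[L(u_0)e^{\|\mathcal H\|}\big]\le Cat+C_{1+1/a}\big(rt+O(\sqrt t)\big).
\]
Letting $n\to\infty$, then $r\to0$, then $a\to0$ shows that $\E L^*(\theta')\le n^{o(1)}$.

By Markov's inequality, with high probability $\int_{E_j}L^*\,d\nu\le n^\eps\nu(E_j)$ for all $j<T$. A realized pattern has $V(\xi,\xi')\le n^\eps L^*(\theta')$ by \eqref{eq:ident}. It thus has $H_j(\xi)\le n^{2\eps}$ for every $j<T$, and lies in $E_T$. Combining this with \eqref{eq:dom} and $\E\int_{E_T}L(u_\xi)\,d\nu\le\nu(E_T)$, we obtain with high probability
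\[
\log Z_n\le\Gamma_n+C\eps t .
\]

\medskip\noindent\emph{Step 3: a second moment bound.}
By \eqref{eq:mass} and $T\ge C/\eps$, some $j<T$ has $\nu(E_{j+1})\ge n^{-\eps}\nu(E_j)$. The set $E=E_{j+1}$ contains $E_T$ and satisfies
\begin{equation}\label{eq:spread}
\int_EV(\xi,\xi')\,d\nu(\xi')\le n^{4\eps}\nu(E)\qquad(\xi\in E).
\end{equation}
For $u=u_\xi$, let $\mathcal R_\xi$ be the event that $|\Delta_u(h)|\le\eps t$ for $h=\eta f_\theta-u$ and for all $h=u\1_{A_{\theta,\theta'}}$. Put
\[
Q=\int_EL(u_\xi)\1_{\mathcal R_\xi}\,d\nu(\xi).
\]
If the data are drawn from the tilted law $e^uP/Pe^u$, each such $\Delta_u(h)$ has mean $O(t^2/n)$ by \eqref{eq:basic}. These functions $h$ have envelope $\eta|f_\theta|$, so by (F1) the event $\mathcal R_\xi$ has tilted probability $1-o(1)$. Since $\E L(u)=(1+\psi(u)/n)^ne^{-\psi(u)}=1-o(1)$, we get $\E Q=(1-o(1))\nu(E)$.

For two patterns write $A=A_{\theta,\theta'}$, $u=u_\xi$ and $u'=u_{\xi'}$. On $\mathcal R_\xi$,
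\[
L(u)=L(u\1_A)L(u\1_{A^c})\le n^\eps V(\xi,\xi')L(u\1_{A^c}).
\]
Outside $A$ we have $\E[|f_\theta f_{\theta'}|\mid X]\le b\sqrt{k_\theta k_{\theta'}}\le b\eps k_\theta$. So \eqref{eq:mom} gives $\E[L(u\1_{A^c})L(u')]\le n^{C\eps}$, and \eqref{eq:spread} gives $\E Q^2\le n^{C\eps}\nu(E)^2$. By the Paley--Zygmund inequality, $Q\ge\nu(E)/2$ with probability at least $n^{-C\eps}$. There are $O(1)$ patterns over each $\theta$, so $Q\le O(1)n^\eps Z_n$ by \eqref{eq:ident}. Therefore
\begin{equation}\label{eq:pz}
\Pr(\log Z_n\ge\Gamma_n-2\eps t)\ge n^{-C\eps}.
\end{equation}

\medskip\noindent\emph{Step 4: concentration.}
Let $Z_n^{(i)}$ be $Z_n$ with the $i$th observation resampled, and let $V^+=\sum_i\E'(\log Z_n-\log Z_n^{(i)})_+^2$, where $\E'$ averages over the resampling. Jensen's inequality for the probability $e^{\eta S_nf_\theta}\pi_n/Z_n$ gives
\[
V^+\le2\eta^2\sup_{\theta\in\Theta_n}\big(S_nf_\theta^2+nPf_\theta^2\big).
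\]
The class $\{f_\theta^2\}$ does not depend on $\eps$ or $\rho$, so (F2) and (F3) give $\log\E e^{V^+}\le Ct$. The Efron--Stein inequality yields $\operatorname{Var}\log Z_n\le Ct$. Its exponential form \cite[Theorem 6.16]{blm} yields
\[
\log\E e^{s(\log Z_n-\E\log Z_n)}\le\frac{s^2}{1-s^2}\log\E e^{V^+}\le Cs^2t\qquad(0<s\le\tfrac12).
\]
Taking $s=\sqrt\eps$ and comparing with \eqref{eq:pz} gives $\E\log Z_n\ge\Gamma_n-C\sqrt\eps\,t$. Chebyshev's inequality completes the proof.
\end{proof}

Because the number of rounds is bounded, the algorithm can be run definably in $n$. This is what rules out oscillation.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $M_n(s)$ for the supremum in the theorem. It is nonnegative, since $f_{\theta_0}=0$. With $\eta_0=1/(2b)$, the bound $e^v\le1+v+v^2$ for $|v|\le1$ gives $Pe^{\eta_0f_\theta}\le e^{-\eta_0K(\theta)/2}$. By Lemma~\ref{lem:net}(b), all $\theta$ with $S_nf_\theta+snK(\theta)\ge-1$ satisfy $nK(\theta)\le(8bW+o_P(1))t$.

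Let $R_0=8bW+1$, and treat $n$ as a real variable in all deterministic quantities. Lemma~\ref{lem:int} provides a definable family with
\[
\{K\le R_0t/n\}\subset\Theta_n\subset\{K\le2R_0t/n\}.
\]
Take $\pi$ from Lemma~\ref{lem:net}(c), and let $\pi_n=e^{\eta snK}\pi$ on $\Theta_n$. Its mass lies between two powers of $n$, because $\Theta_n$ contains the ball of radius $n^{-2}$ about $\theta_0$. Integrate over a ball of this radius about a point that attains $M_n(s)$ to within $1$. By Lemma~\ref{lem:net}(a),
\begin{equation}\label{eq:soft}
0\le M_n(s)-\eta^{-1}\log Z_n\le2D_0t/\eta+O_P(1).
\end{equation}

We now make the algorithm definable. Replace the integral in \eqref{eq:comp} by a definable approximation within a factor $2$, and require that approximation to be at most $\rho t/2$. For large enough $m$ this definable condition can be met, and it implies \eqref{eq:comp}. Definable choice makes the companions definable functions of $(n,\theta)$.

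After averaging over the label, each of $nK/t$, $(\log w)/t$ and $(\log V)/t$ is a difference of two integrals of nonnegative definable functions. These integrals are uniformly bounded by \eqref{eq:basic}. By Lemma~\ref{lem:int}, the functions $e^{\eta snK}$, $w$ and $V$ are within a factor $n^{\pm a}$ of definable functions, for any fixed $a>0$.

Suppose that $E_j$ is definable. Applying Lemma~\ref{lem:int} to $\pi$ gives, for large $n$, a definable $\tilde H_j$ within a factor $n^{\pm\eps/2}$ of $H_j$. Then $E_{j+1}=E_j\cap\{\tilde H_j\le n^{5\eps/2}\}$ is an admissible definable choice. After $T$ rounds, $\Gamma_n/t$ is within $\eps$ of a bounded definable function of $n$. That function has a limit $c_\eps$.

By Theorem~\ref{thm:formula}, $|t^{-1}\log Z_n-c_\eps|\le C\sqrt\eps$ with high probability. The numbers $c_\eps$ are thus Cauchy as $\eps\to0$, and $t^{-1}\log Z_n$ converges in probability to a constant. Letting $\eta\to\infty$ in \eqref{eq:soft} shows in the same way that $M_n(s)/t$ converges to a constant $\kappa(s)$. It is convex because $M_n(\cdot)$ is.

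The risk bounds follow from $M_n(s)\ge M_n+snK(\hat\theta_n)-o_P(t)$ by letting $s\to0$ from each side. Finally, suppose $\kappa(0)>0$ and take $\eta=5W/\kappa(0)$. Since $Pe^{\eta f_\theta}\le e^{CK(\theta)}$, Lemma~\ref{lem:net}(b) shows that with high probability $S_nf_\theta\le\kappa(0)t/4+C'nK(\theta)$ for all $\theta$. Hence $\kappa(s)\le\max\{\kappa(0)/2,\ \kappa(0)-c|s|\}$ for $s<0$ and some $c>0$. This gives $\kappa'(0-)\ge c$.
\end{proof}

\section{The Constant for Deep Networks}

\subsection{Setup}

Let $d\ge2$, and let $X$ have a density that is continuous and positive on an open set $\mathcal X$ of probability one. Let $q$ be continuous. Tameness of the data is not needed in this section.

The model is a fully connected $\tanh$ network with biases, a softmax output and unconstrained weights. It has $L\ge3$ hidden layers. The first $L-1$ have width $h$ and the last has width $h'$. Suppose $p^*$ is computed by such a network of depth $L$ and width $h_0$. Assume $h'\ge h_0+2$ and $m:=h-h_0-2d-1\ge2$, and put
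\[
W_-=dm+(L-2)m(m+1)+m+1 .
\]
For fixed $d$, $J$ and $h_0$, we have $W_-/W\to1$ when $h\to\infty$ and $h'=o(Lh)$. The loss enters through
\[
\eta_*=\sup\Big\{\eta:\ \sum_yq_y(x)e^{\eta[\ell(p^*(x),y)-\ell(p,y)]}\le1\ \text{ for all }x\in\mathcal X\text{ and all }p\Big\}.
\]
This is positive for the losses of Lemma~\ref{lem:check}, and equals $1$ for cross-entropy.

\subsection{Training Loss and Estimation Error}

\begin{theorem}\label{thm:deep}
\textup{(a)} For the losses of Lemma~\ref{lem:check} and for cross-entropy,
\[
\frac{W_-}{\eta_*}-o_P(1)\le\frac{M_n}{\log n}\le\frac W{\eta_*}+o_P(1).
\]
\textup{(b)} Let $J=2$, identify a probability vector with its first coordinate, and suppose $q(x_0)=\frac12$ for some $x_0\in\mathcal X$. For the DPD loss with $0<\beta\le1$, we have $1/\eta_*=(1+\beta)2^{-\beta}$. For each $\eps>0$ there is $\delta>0$, depending only on $\eps$, $\beta$ and $q_0=\inf_x\min(q,1-q)$, with the following property. If $W_-\ge(1-\delta)W$, every approximate minimizer satisfies, with high probability,
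\[
(1-\eps)\frac{W\log n}{2n}\le P(p_{\hat\theta_n}-q)^2\le(1+\eps)\frac{W\log n}{2n}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound in (a).} For the bounded losses, use Lemma~\ref{lem:net}(b) with $G=0$. For cross-entropy, $q=p^*$ is bounded below because its logits are bounded. For $0<a<1$, the functions $\tilde f_\theta=\log\{(1-a)p_{\theta,y}/q_y+a\}$ are then uniformly bounded and definable. They satisfy $Pe^{\tilde f_\theta}=1$ and $\tilde f_\theta\ge(1-a)f_\theta$. Apply the lemma to them and let $a\to0$.

\medskip\noindent\emph{A family of slabs.} Fix $\eta>\eta_*$. By continuity there are a box $U=U'\times U_d\subset\mathcal X$, with center $(x_*',x_{*d})$, and a vector $v\in\R^J$ with the following property. The gain $f$ obtained by adding $v$ to the logits of $p^*$ is bounded and satisfies $\E[e^{\eta f}\mid X=x]\ge1+c$ on $U$, for some $c>0$.

Let $H_\omega$, $\omega\in\R^{W_-}$, be the $\tanh$ network on $x'=(x_1,\dots,x_{d-1})$ with $L-1$ hidden layers of width $m$ and a scalar affine output. By Fefferman's theorem \cite{fefferman}, generic networks that compute the same function differ only by permutations and sign changes. So $\omega\mapsto H_\omega$ is injective on some open set. The constant rank theorem then gives a point $\omega_0$ at which the $W_-$ functions $\partial H/\partial\omega_i$ are linearly independent. Let $\tau$ be the $(L-1)$-fold iterate of $\tanh$. Changing the output bias preserves this independence, so we may assume $H_{\omega_0}(x_*')=\tau(x_{*d})$.

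The functions $\partial H/\partial\omega_i$ are analytic, so their Taylor polynomials of some order $l\ge1$ at $x_*'$ are linearly independent. Shrink $U'$, and restrict $\omega$ to a small ball about $\omega_0$. By compactness of the unit sphere, each function $(H_\omega-H_{\omega'})/|\omega-\omega'|$ then has a directional derivative of order at most $l$ whose absolute value is uniformly bounded below on $U'$. The one-dimensional sublevel set estimate \cite{ccw}, applied along lines, gives
\begin{equation}\label{eq:sub}
\operatorname{Leb}\{x'\in U':|H_\omega-H_{\omega'}|\le r|\omega-\omega'|\}\le Cr^{1/l}.
\end{equation}
We may also assume that the graphs $\tau(x_d)=H_\omega(x')$ stay in the middle half of $U_d$. Define
\[
B_\omega=\{x\in U:|\tau(x_d)-H_\omega(x')|<\delta_\omega\}.
\]

The model can imitate $f\1_{B_\omega}$. Use $h_0$ units per layer for $p^*$. In the first $L-1$ layers, use $m$ units for $H_\omega$ and one for $\tau$. With $2d$ steep units in the first layer and one in each of layers $2,\dots,L-1$, approximate the function $\chi$ that equals $1$ on $U$ and $-1$ elsewhere. In layer $L$ use the two units
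\[
\tanh\big(N[\tau-H_\omega\pm\delta_\omega+C_0(\chi-1)]\big),
\]
with $C_0$ large. As $N\to\infty$, half their difference tends to $\1_{B_\omega}$ almost everywhere. Add $v$ times this quantity to the logits. For each $\omega$ we obtain $M_n\ge S_n(f\1_{B_\omega})$ almost surely.

\medskip\noindent\emph{Lower bound in (a).} Fix $0<a<1/2$. Let $\Omega$ be an $n^{-1+a}$-separated set of parameters $\omega$ with $|\Omega|\ge cn^{(1-a)W_-}$. Put $u_\omega=\eta f\1_{B_\omega}$. The quantity $I(u_\omega)$ is continuous in $\delta_\omega$ and comparable to $n\delta_\omega$, so we can choose $\delta_\omega\asymp t/n$ with
\[
I(u_\omega)=(1-2a)W_-t .
\]
Note that $0\le\psi(u_\omega)=O(t)$. For $\omega\ne\omega'$ in $\Omega$, \eqref{eq:sub} gives $nP(B_\omega\cap B_{\omega'})\le Ct(tn^{-a})^{1/l}=o(1)$. Let
\[
Q=\frac1{|\Omega|}\sum_{\omega\in\Omega}L(u_\omega)\,\1\{|\log L(u_\omega)-I(u_\omega)|\le at/2\}.
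\]
Under the law tilted by $e^{u_\omega}$, the variable $\log L(u_\omega)$ has mean $I(u_\omega)+o(1)$ and variance $O(t)$. Hence $\E Q\to1$. By \eqref{eq:mom},
\[
\E Q^2\le1+o(1)+n^{(1-2a)W_-+a/2}/|\Omega|=1+o(1).
\]
So $Q>0$ with high probability. Some $\omega$ then has $\eta S_n(f\1_{B_\omega})\ge\log L(u_\omega)\ge((1-2a)W_--a)t$. Let $a\to0$ and $\eta\downarrow\eta_*$.

\medskip\noindent\emph{Proof of (b).} Put $\varphi(r)=(1+\beta)(r^{\beta-1}+(1-r)^{\beta-1})$ and $\gamma=(1+\beta)2^{-\beta}$. The gains from predicting $p$ in place of $q$ are
\[
f_1=\int_q^p(1-r)\varphi(r)\,dr,\qquad f_2=-\int_q^pr\varphi(r)\,dr .
\]
The function $r(1-r)\varphi(r)$ is symmetric and strictly concave, with maximum $\gamma$ at $r=\frac12$. On $[q_0,1-q_0]\times[0,1]$ define
\[
\Phi_\eta(q,p)=\frac{1-qe^{\eta f_1}-(1-q)e^{\eta f_2}}{\eta(p-q)^2},\qquad
\Phi_\eta(q,q)=\frac{\varphi(q)}2\big(1-\eta q(1-q)\varphi(q)\big).
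\]
The numerator vanishes to second order on the diagonal, so $\Phi$ and $\partial_\eta\Phi$ are jointly continuous. The $p$-derivative of the numerator has the sign of
\[
\int_q^p\Big(\frac1{r(1-r)}-\eta\varphi(r)\Big)dr .
\]
It follows that $\Phi_{1/\gamma}\ge0$, with equality only at $(\frac12,\frac12)$. At that point $\Phi_\eta=2\gamma(1-\eta\gamma)$, which is negative for $\eta>1/\gamma$. Thus $\eta_*=1/\gamma$.

Now let $\eta=(1-\sigma)/\gamma$. Because the minimizer at $\sigma=0$ is unique, Danskin's theorem gives $\phi(\sigma):=\min\Phi_\eta=2\gamma\sigma+o(\sigma)$ as $\sigma\to0$. Apply Lemma~\ref{lem:net}(b) with $G(\theta)=\phi(\sigma)P(p_\theta-q)^2$. This $G$ is Lipschitz, since $\mathrm d(\theta,\theta')\ge2q_0P|p_\theta-p_{\theta'}|$. Combining the result with the lower bound in (a), the ratio $r_n=nP(p_{\hat\theta_n}-q)^2/(Wt)$ satisfies
\[
\frac{\phi(\sigma)}\gamma\,r_n\le\frac1{1-\sigma}-\frac{W_-}W+o_P(1)\le\frac\sigma{1-\sigma}+\delta+o_P(1).
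\]
Use this with $\sigma=\pm\sqrt\delta$. For small $\delta$, the two inequalities give $|2r_n-1|\le\eps$ with high probability.
\end{proof}

\section{Discussion}

\paragraph{Robustness and efficiency.}
In a regular model, increasing the DPD parameter costs efficiency. Theorem~\ref{thm:deep}(b) shows that for large unconstrained networks the leading squared error is the same for all $\beta\in(0,1]$. This offers one explanation for the small differences between losses on clean data reported in \cite{mdsg}.

\paragraph{Relation to model selection.}
Let the true architecture have $W_0$ weights. Its log-likelihood ratio is at most $(W_0+o_P(1))\log n$, while that of the larger network is at least $(W_--o_P(1))\log n$. A penalty $cW\log n$ therefore prefers the larger network with high probability whenever $W_--cW>(1-c)W_0$. For every $c<1$ this happens for suitable large networks. BIC has $c=\frac12$.

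\paragraph{A note on compactness.}
For analytic models on compact parameter sets, the likelihood ratio is bounded in probability under the conditions of \cite{watanabe}. By Theorem~\ref{thm:deep}, removing the weight bound from a $\tanh$ network adds about $\log n$ per redundant weight. Compactness thus affects the rate itself, and is more than a convenience of the proof.

\paragraph{Limitations and future work.}
The results concern approximate global minimizers of a fixed architecture that contains the optimal predictor. They do not say whether gradient methods find those minimizers, and they do not bound distances between parameters. In Theorem~\ref{thm:deep}, the limit in $n$ is taken before the network grows. Theorem~\ref{thm:limit} gives a single limit for the risk only when $\kappa$ is differentiable at zero, and it does not resolve smaller scales such as $\log\log n$ when $\kappa(0)=0$. An explicit value of $\kappa$ for ReLU networks and Transformers remains to be found.

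\appendix

\section{Proof of Lemma~\ref{lem:net}}

\begin{proof}
Let $|f_\theta|\le b$. A \emph{test} is a triple $c=(x,y,s)$, and $\theta$ passes it if $f_\theta(x,y)>s$. Draw $(x,y)$ from $P$ and $s$ uniformly from $[-b,b]$. Such a test separates $\theta$ from $\theta'$ with probability $\mathrm d(\theta,\theta')/(2b)$.

\medskip\noindent\textbf{(a)} Fix an integer $k\ge4$ with $a(k-1)>2W(1+a)$. Let $\mathcal E$ be the event that some pair at distance at most $n^{-1-a}$ has $S_n|f_\theta-f_{\theta'}|\ge4bk$. Turn the sample into $n$ tests by adding independent thresholds, and draw $N=\lfloor2bn^{1+a}\rfloor$ further tests.

Given a sample in $\mathcal E$ and such a pair, at least $k$ of the first $n$ tests separate the pair with probability at least $\frac12$, by Chebyshev's inequality. Independently, at most one of the further tests does so with probability at least $\frac12$, by Markov's inequality.

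Now condition on the unordered collection of all $n+N$ tests. Pairs of parameters cut out $O(N^{2W})$ subsets of it. A fixed subset with at least $k$ elements has at most one element outside the first $n$ positions with probability at most $k(n/N)^{k-1}$. Hence $\Pr(\mathcal E)=O(N^{2W}(n/N)^{k-1})\to0$.

\medskip\noindent\textbf{(b)} By the $\eps$-net theorem \cite{hw}, with probability at least $\frac12$ a sample of $N_r=O(r^{-1}\log(1/r))$ tests separates all pairs at distance greater than $r$. Choosing one parameter for each possible list of outcomes gives an $r$-net of size $O(N_r^W)$. For $r=n^{-1-a}$ and large $n$, this size is at most $n^{(1+2a)W}$. Since $\E e^{\eta(S_nf_\theta+nG(\theta))}\le1$, the maximum over the net is at most $(1+3a)Wt/\eta$ with high probability. Extend the bound to $\Theta$ by (a) and let $a\to0$.

\medskip\noindent\textbf{(c)} We use a form of o-minimal sample compression, in the spirit of \cite{jl}. Given finitely many definable families of subsets of $\R^W$, there are an integer $k$ and finitely many definable maps $R_j$ with the following property. Every nonempty Boolean combination of members of the families contains a point $R_j(c_1,\dots,c_k)$, where the $c_i$ are parameters of members occurring in the combination.

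For $W=1$, take the endpoints of components, midpoints of two endpoints, endpoints plus or minus one, and zero. For larger $W$, apply this to the last coordinate, with the other coordinates as parameters. The projection of the combination is the set where one of these candidates satisfies it. This projection is a Boolean combination of members of finitely many new definable families, each indexed by three of the old parameters. Induction proves the claim.

Apply the claim to $\Theta$ together with the sets of parameters passing a test. By enlarging the list of maps we may require the $k$ tests to have distinct indices. Redefine $R_j$ as a fixed point of $\Theta$ wherever its value lies outside $\Theta$. Let $\pi$ be the law of $R_j(c_1,\dots,c_k)$ for uniform $j$ and independent random tests. It is tame.

Fix $\theta$ and draw $N_r$ tests. Some $R_j$, applied to $k$ of them, gives a parameter with the same outcomes as $\theta$. With probability at least $\frac12$, that parameter is within $r$ of $\theta$. A union bound over $j$ and the $k$ indices shows that the ball of radius $r$ has $\pi$-mass at least $cN_r^{-k}$.
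\end{proof}

\section{Proof of Lemma~\ref{lem:int}}

For globally subanalytic integrands the integral is itself definable \cite{clr}. To allow $\exp$, we use a uniform form of asymptotic integration in Hardy fields \cite{rosenlicht}.

\begin{proof}
By the definition of tameness, Tonelli's theorem and induction, it suffices to treat Lebesgue measure in one variable $x$. Intervals on which $h$ is $0$ or $\infty$ are immediate, so we work where $0<h<\infty$. Identities below hold outside finitely many $x$ for each parameter $a$.

By \cite{dmm}, $h$ is given piecewise by terms built from globally subanalytic functions, $\exp$ and $\log$. Let $T$ list $a$, $x$, the indicators of the pieces, and all subterms beginning with $\exp$ or $\log$. By the chain rule on strata, $h$ and all its $x$-derivatives are globally subanalytic functions of $T$. Define
\[
D=h^{-1}\partial_x,\qquad s_0=x,\qquad v_i=Ds_{i-1},\qquad s_i=\log|v_i|,\qquad r_i=v_{i+1}/v_i,
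\]
with $s_i=0$ where $v_i=0$. Since $v_{i+1}=Dv_i/v_i$, each $v_i$ is a globally subanalytic function of $T$. If $N$ exceeds the length of $T$, then $(v_1,\dots,v_N)$ lies in a fixed globally subanalytic set of dimension less than $N$.

There are therefore a finite set $\mathcal M\subset\mathbb Z^N\setminus\{0\}$ and a constant $C$ such that, wherever all $v_i\ne0$,
\begin{equation}\label{eq:rel}
\Big|\sum_{i\le N}m_is_i\Big|\le C\qquad\text{for some }m\in\mathcal M .
\end{equation}
Otherwise an ultrapower of that set would contain a point whose $N$ coordinates have $\mathbb Q$-linearly independent valuations. This would contradict the Wilkie inequality \cite{vdd97}, which bounds their rank by the dimension of the set.

Choose $\delta>0$ with $\delta\sum_i|m_i|\le\frac12$ for all $m\in\mathcal M$. Cut the line definably into boundedly many intervals with three properties. Each of $v_1,\dots,v_{N+2}$ is $C^1$ and has constant sign. Each $|r_i|$, $i\le N+1$, where defined, stays in one of $(0,\delta)$, $[\delta,2]$ and $(2,\infty)$. A single $m$ works in \eqref{eq:rel} if no $v_i$ vanishes.

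On each interval we find a definable $H$ for which $\log|DH|$ has uniformly bounded oscillation. Use the first case that applies.
\begin{enumerate}[leftmargin=*]
\item Some $v_{i+1}$ vanishes. Take the least such $i$. Then $v_i$ is a nonzero constant, and we put $H=s_{i-1}$.
\item Some $|r_i|$ lies in $[\delta,2]$. Put $H=1/v_i$, so that $DH=-r_i$.
\item $|r_i|>2$ for some $2\le i\le N$. We have $D(1/r_i)=v_i(1-r_{i+1})$, which has constant sign, and $|1-r_{i+1}|\ge\frac12$. So $\int|v_i|h\,dx\le1$, and $s_{i-1}$ oscillates by at most $1$. Put $H=s_{i-2}$.
\item $|r_i|<\delta$ for all $2\le i\le N$. Let $j$ be the first index with $m_j\ne0$. Then $|D\sum_im_is_i|\ge|v_{j+1}|/2$. By \eqref{eq:rel}, $s_j$ oscillates by at most $4C$. Put $H=s_{j-1}$.
\end{enumerate}
Cut again, into boundedly many intervals on which $|DH|$ varies by a factor at most $e^\eps$. On each, $h=H'/DH$ and $H$ is monotone. So $\int h\,dx$ is within a factor $e^\eps$ of the absolute increment of $H$ divided by $\inf|DH|$. The sum of these quantities is definable in $a$.
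\end{proof}

\end{document}
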